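# Exact number of quadratures for the moments of the Brownian unicycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martinelli expressed the moments of a unicycle with Brownian noise as multiple integrals over its deterministic trajectory, and solved these integrals for constant curvature. This paper determines how far those expressions can be simplified. We assume nonzero rotational noise and count quadratures (indefinite integrals in the curve length), while algebraic operations, exponentials and logarithms are free. For any continuous curvature, the position moments up to order $n$ can be obtained with $n(2n^2+9n+1)/6$ real quadratures, nested $\lceil\log_2(n+1)\rceil$ deep. Neither number can be lowered on any trajectory whose curvature is a non-constant polynomial, for instance a clothoid. The first number is also the least number of real variables that an exact recursive computation must store, if it is valid for all smooth trajectories and its memory depends continuously on them. Finally, for real-analytic curvature, the joint moments of position and orientation are all elementary functions of the curve length if and only if the curvature is constant.

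**Keywords:** Brownian motion, Unicycle dynamics, Moment propagation, Integration in finite terms, Lower bounds.

## 1 Introduction

The moments of a noisy self-propelled motion are used both in physics and in robotics. In physics they measure the departure from a Gaussian distribution, and they have been computed exactly for active particles [1, 2, 3] and for stiff polymers [4]. In robotics they describe the uncertainty that a vehicle accumulates along its path. Wang, Jasour and Williams [5, 6] propagate them exactly, in discrete time, with a linear system for the means of polynomials in $x$, $y$, $\cos\theta$ and $\sin\theta$.

For the unicycle with arbitrary linear and angular speed, Martinelli [7] obtained every moment explicitly. His expressions for the position moments of order $n$ contain $2^n$ integrals of dimension $n$, together with others of lower dimension. They become elementary when the ratio between the two speeds is constant. In his example with a varying ratio, a clothoid, he evaluates them numerically.

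All these works give upper bounds. In this paper we ask how many integrations are necessary, how deeply they must be nested, and whether any other trajectory admits a closed form. We know of no earlier answer to these questions.

The tools come from several sources. The moment recursion that we use is of the kind found in [4, 5, 6]. We solve it by the doubling step of Fer's expansion and of Newton's iteration [8, 9]. The lower bounds rest on Liouville's theorem [10] and on differential Galois theory [11], with a reduction to the abelian quotient as in [12]. Independence criteria for iterated integrals are given in [13, 14]. The memory bound follows the controllability and observability argument of realization theory [15].

The closest result on closed forms is due to Chen [16, Theorem 3.14]; see also [17]. It implies that the moments cannot all be elementary when the deterministic orientation is a nonlinear rational function of the curve length. We treat all real-analytic trajectories.

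Section 2 presents the model. Section 3 gives the matching upper and lower bounds. Section 4 treats the constant ratio and the diffusivity, and section 5 concludes. The longer proofs are in the appendices.

## 2 Stochastic motion model and admissible formulas

Let $s$ be the curve length of the deterministic motion. Let $\mu(s)$ be its curvature, i.e., the ratio between the angular and the linear speed. The model of [7] is:

$$
\begin{aligned}
dx&=\cos\theta\,[ds+K_r^{1/2}dW^r],\\
dy&=\sin\theta\,[ds+K_r^{1/2}dW^r],\\
d\theta&=\mu(s)\,ds+K_\theta^{1/2}dW^\theta,
\end{aligned}\tag{1}
$$

where $W^r$ and $W^\theta$ are independent standard Wiener processes and the initial configuration is $(0,0,\theta_0)$. Throughout, $K_\theta>0$ and $K_r\ge0$, and $\theta$ is not reduced modulo $2\pi$. We write:

- $\bar\theta(s)=\theta_0+\int_0^s\mu$ for the deterministic trajectory, and $\tilde\theta=\theta-\bar\theta$;
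- $u=x+iy$ and $w=x-iy$;
- $\kappa=K_\theta/2$, $a=e^{i\bar\theta}$ and $\eta=e^{-\kappa s}$.

For $n\ge1$ and $0\le R\le n-1$, we consider the following functions of $s$:

$$
\mathcal M(n,R)=\{\langle u^pw^q\tilde\theta^r\rangle:\ p+q\ge1,\ \ p+q+r\le n,\ \ r\le R\}.
$$

The choice $R=0$ gives the position moments up to order $n$. The choice $R=n-1$ gives all the moments up to order $n$, except those of the Gaussian variable $\tilde\theta$ alone.

We now say what a formula is. Suppose that $\mu$ is real-analytic on an interval $[0,s_1]$. Then $\mu$ and all the moments extend holomorphically to one simply connected neighbourhood of that interval. A *formula* is a finite list $t_1,\dots,t_N$ of meromorphic functions on a disc in this neighbourhood. With $K=\mathbb C(s,t_1,\dots,t_{i-1})$, each $t_i$ must be one of the following:

- algebraic over $K$, or the exponential or a logarithm of an element of $K$ (an *elementary step*);
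- a function with $t_i'\in K$ (a *quadrature*).

The formula *computes* the elements of $\mathbb C(s,t_1,\dots,t_N)$. This field is closed under differentiation, so derivatives are also free. A *round* is a block of consecutive quadratures whose integrands are all computed before the block. The *depth* is the least number of rounds into which the quadratures can be arranged. A function is *Liouvillian* if some formula computes it, and *elementary* if this can be done without quadratures.

The ordered integrals of [7] are formulas in this sense when $\mu$ is Liouvillian. An error function or a Fresnel integral of a computed argument costs one quadrature. Using the real and imaginary parts of a complex integral separately costs two.

The choice of the disc is immaterial. Indeed, if $t_1,\dots,t_{i-1}$ continue meromorphically along a strip leading to another disc, then $t_i$ has only isolated singularities there, and it continues along a thinner strip that avoids them.

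## 3 Computation of the moments

### 3.1 First and second-order statistics

With all integrals starting at $0$, the position moments of order one and two are:

$$
\langle u\rangle=\int a\eta,\qquad
\langle uw\rangle=K_rs+2\Re\int a\eta\int\frac1{a\eta},\qquad
\langle u^2\rangle=\int\Big(2a\eta\int a\eta^3+K_ra^2\eta^4\Big).
$$

These five real moments use $2+3+4=9$ real quadratures. We will see that eight are never enough on a clothoid.

### 3.2 Any-order moments

We introduce the quantities:

$$
G_{pq}(\xi)=\frac{e^{\kappa\xi^2s}}{p!\,q!}\,\langle u^pw^qe^{i\xi\tilde\theta}\rangle .
$$

The process $e^{i\xi\tilde\theta+\kappa\xi^2s}$ is a martingale driven by $W^\theta$, and $du=ae^{i\tilde\theta}(ds+K_r^{1/2}dW^r)$. All the variables involved have finite moments, so Itô's formula gives:

$$
\frac{\partial}{\partial s}G_{pq}(\xi)=\sum_{k,l}A_{kl}(\xi)\,G_{p-k,q-l}(\xi+k-l),\tag{2}
$$

where:

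- $A_{kl}(\xi)=\gamma_{kl}\,a^{k-l}e^{-\kappa(k-l)(2\xi+k-l)s}$;
- $\gamma_{10}=\gamma_{01}=1$, $\gamma_{20}=\gamma_{02}=K_r/2$, $\gamma_{11}=K_r$, and the other $\gamma_{kl}$ are zero;
- $G_{00}=1$, the other $G_{pq}$ vanish at $s=0$, and terms with a negative index are omitted.

For $j\in\mathbb Z$, let $G_{pqjr}$ and $A_{pqjr}$ be the coefficients of $\epsilon^r$ in $G_{pq}(j+\epsilon)$ and $A_{pq}(j+\epsilon)$. In particular:

$$
G_{10jr}'=\frac{(-2\kappa s)^r}{r!}\,a\,\eta^{1+2j},\qquad
G_{01jr}'=\frac{(2\kappa s)^r}{r!}\,a^{-1}\eta^{1-2j}.\tag{3}
$$

The moments $\langle u^pw^q\tilde\theta^r\rangle$ and the functions $G_{pq0r}$ determine each other by linear relations, triangular in $r$, with coefficients in $\mathbb C[s]$.

We call $(p,q,j,r)$ *admissible* if $p+q+|j|+r\le n$ and $r\le R$. For a given $r$ there are $(d+1)(2(n-r-d)+1)$ admissible indices with $p+q=d\le n-r$. Hence the number of admissible indices with $p+q\ge1$ is:

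$$
Q(n,R)=\sum_{m=n-R}^{n}\frac{m(2m^2+9m+1)}6 .
$$

**Theorem 1.** *For any continuous $\mu$, the moments $\mathcal M(n,R)$ can be obtained from $s$, $\eta$, $\cos\bar\theta$ and $\sin\bar\theta$ by arithmetic operations and $Q(n,R)$ real quadratures, arranged in $\lceil\log_2(n+1)\rceil$ rounds.*

The construction is in appendix A. The first values are as follows.

| Order $n$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Number of position moments | 2 | 5 | 9 | 14 | 20 |
| $Q(n,0)$ | 2 | 9 | 23 | 46 | 80 |
| $Q(n,n-1)$ | 2 | 11 | 34 | 80 | 160 |
| Depth | 1 | 2 | 2 | 3 | 3 |

### 3.3 Lower bounds

Theorem 1 cannot be improved, even by a formula designed for one polynomial curvature and one pair of noise parameters.

**Theorem 2.** *Let $\mu$ be a real polynomial of degree greater than $R$. Then:*

1. *The moments $\mathcal M(n,R)$ are algebraically independent over the elementary functions.*
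2. *A formula that computes all of them has at least $Q(n,R)$ quadratures and depth at least $\lceil\log_2(n+1)\rceil$.*
3. *A formula that computes the single moment $\langle u^pw^q\rangle$ has at least $(p+1)(q+1)-1$ quadratures and depth at least $\lceil\log_2(p+q+1)\rceil$.*

For the position moments, the hypothesis only asks that the polynomial be non-constant.

A localization algorithm need not use a formula. It updates a state as the robot moves, possibly by arbitrary nonlinear operations. The same number $Q(n,R)$ measures the size of this state.

**Theorem 3.** *Let $0<s_0<s_1$. Let $\Phi$ be a map from the smooth trajectories $\bar\theta$ on $[0,s_0]$ to $\mathbb R^m$, continuous in the $C^\infty$ topology. Suppose that, for smooth trajectories on $[0,s_1]$, the moments $\mathcal M(n,R)$ on $[s_0,s_1]$ are determined by the value of $\Phi$ and the restriction of $\bar\theta$ to $[s_0,s_1]$. Then $m\ge Q(n,R)$, and this value is attained.*

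Both theorems are proved in appendix C. For $R=0$, the admissible $G_{pqj0}$ carry the same information as the means of the polynomials of degree at most $n$ in $x$, $y$, $\cos\theta$ and $\sin\theta$. Thus, for model (1), the state used in [5, 6] has no redundancy beyond $\cos^2\theta+\sin^2\theta=1$ and the known moments of the orientation.

## 4 Closed forms and diffusivity for constant and for varying ratio

### 4.1 Constant ratio between linear and angular speed

When $\mu$ is constant, the ring $\mathbb C[s,a^{\pm1},\eta^{\pm1}]$ is closed under integration, so it contains every moment. This is the closed form found in [7]. For every other Liouvillian curvature, the number of quadratures grows with the order.

**Theorem 4.** *Let $\mu$ be real-analytic, Liouvillian and non-constant. There is a constant $d$ such that, for every $n$, any formula that computes $\mathcal M(n,n-1)$ has at least $n/2-d$ quadratures.*

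The proof is in appendix D.

**Corollary.** *For real-analytic $\mu$, all the moments $\langle u^pw^q\tilde\theta^r\rangle$ are elementary functions of $s$ if and only if $\mu$ is constant.*

Indeed, if $\langle u\rangle$ is elementary, then so are $a=\langle u\rangle'/\eta$ and $\mu=-ia'/a$, and Theorem 4 applies.

### 4.2 Varying ratio between linear and angular speed

Let $D^2=x^2+y^2=uw$. The diffusivity is studied in [7] through $\langle D^2\rangle$ and $\langle D^4\rangle$, with $\mu(s)=10s$ as the example.

For this and every other non-constant polynomial $\mu$, the moment $\langle D^{2k}\rangle$ needs exactly $k(k+2)$ quadratures. The lower bound is part 3 of Theorem 2. For the upper bound, the functions $G_{pq}(q-p)$ with $0\le p,q\le k$ form a closed subsystem of (2), and conjugation exchanges $p$ and $q$. The least depth, considered separately, is $\lceil\log_2(2k+1)\rceil$.

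For example, set $m_{pq}=\langle u^pw^qe^{-i(p-q)\theta}\rangle$, so that $m_{11}=\langle D^2\rangle$ and $m_{22}=\langle D^4\rangle$. The subsystem reads:

$$
\begin{aligned}
m_{10}'&=-(\kappa+i\mu)m_{10}+1,\\
m_{11}'&=2\Re\,m_{10}+K_r,\\
m_{20}'&=-(4\kappa+2i\mu)m_{20}+2m_{10}+K_r,\\
m_{21}'&=-(\kappa+i\mu)m_{21}+2m_{11}+m_{20}+K_r(2m_{10}+\overline{m_{10}}),\\
m_{22}'&=4\Re\,m_{21}+K_r(4m_{11}+2\Re\,m_{20}).
\end{aligned}
$$

With integrating factors, it gives $\langle D^2\rangle$ in three real quadratures and $\langle D^4\rangle$ in eight. On the clothoid both counts are optimal. Since $\langle D^2\rangle$ needs depth two there, it is not an elementary expression in Fresnel integrals of elementary arguments.

## 5 Conclusion

The integrals of [7] for the position moments up to order $n$ can be reduced to $n(2n^2+9n+1)/6$ quadratures of logarithmic depth. No further reduction is possible for any non-constant polynomial curvature. Among real-analytic trajectories, only circles and straight lines make all the joint moments elementary.

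These bounds concern exact computation, and they do not restrict approximations. For a general non-constant Liouvillian curvature, we have only bounded the number of quadratures between $n/2-d$ and $Q(n,n-1)+O(1)$.

## Appendix A. Computation in logarithmic depth

Consider symbols $E_{pqjr}$, with $p,q,r\ge0$ and $j\in\mathbb Z$, and the associative product:

$$
E_{pqjr}E_{p'q'j'r'}=\delta_{j',\,j+p-q}\,E_{p+p',\,q+q',\,j,\,r+r'} .
$$

In a nonzero product $|j'|\le|j|+p+q$. Hence both factors are admissible whenever the product is, and the non-admissible symbols span a two-sided ideal. We set them to zero. This gives a finite-dimensional algebra with unit $\mathbf 1=\sum_{|j|\le n}E_{00j0}$.

We call $p+q$ the *degree*. Let $\mathcal N_d$ be the span of the symbols of degree at least $d$. The group $U=\mathbf 1+\mathcal N_1$ is unipotent. Its Lie algebra is $\mathcal N_1$, and its dimension is $Q=Q(n,R)$. With $T=\sum G_{pqjr}E_{pqjr}$ and $A=\sum A_{pqjr}E_{pqjr}$, equation (2) becomes:

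$$
T'=AT,\qquad T(0)=\mathbf 1,\qquad A(s)\in\mathcal N_1,\quad T(s)\in U.\tag{4}
$$

**Proof of Theorem 1.** Suppose that we know the part $P$ of $T$ of degree less than $m$. Initially $m=1$ and $P=\mathbf 1$. By (4), $AP-P'$ is the part of $AP$ of degree at least $m$. Hence

$$B=P^{-1}(AP-P')\in\mathcal N_m$$

is obtained by arithmetic operations. The element $X=P^{-1}T$ belongs to $\mathbf 1+\mathcal N_m$ and satisfies $X'=BX\equiv B$ modulo $\mathcal N_{2m}$. Therefore:

$$
T\equiv P\Big(\mathbf 1+\int_0^sB\Big)\pmod{\mathcal N_{2m}} .
$$

One round thus doubles $m$, with one quadrature for each admissible index of degree in $[m,2m)$. After $\lceil\log_2(n+1)\rceil$ rounds we know $T$, and we have used $Q$ quadratures.

These can be taken real. The antilinear involution $E_{pqjr}\mapsto(-1)^rE_{q,p,-j,r}$ preserves the product and the degree, and it fixes $A$. It therefore fixes $T$, $P$ and $B$. In each degree, the real dimension of its fixed space is the number of admissible indices, so we integrate in a real basis of that space. ∎

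The lower bounds rest on the following property of the commutator.

**Lemma 1.** *For every $d\ge1$, $[\mathcal N_d,\mathcal N_d]=\mathcal N_{2d}$.*

**Proof.** One inclusion is clear. For the other, let $p+q\ge2d$. Split $(p,q)=(p_1,q_1)+(p_2,q_2)$ with $p_1+q_1=d$, and put $j'=j+p_1-q_1$. Then:

$$
[E_{p_1q_1jr},E_{p_2q_2j'0}]=E_{pqjr}-\delta_{pq}E_{pqj'r}.
$$

This settles the case $p\ne q$. If $p=q$, then $p\ge d$ and we choose $(p_1,q_1)=(d,0)$. So $E_{ppjr}-E_{p,p,j+d,r}$ is a commutator for every $j$. The sum over $j,j+d,j+2d,\dots$ telescopes to $E_{ppjr}$, because the symbols vanish for large $j$. ∎

## Appendix B. Effect of a round of quadratures

Let $\Omega$ be the field of meromorphic functions on a disc. In this appendix, all rings and fields lie in $\Omega$, contain $\mathbb C$, and are closed under differentiation. We write $K^{el}$ for the field of all the functions in $\Omega$ obtained from $K$ by finitely many elementary steps.

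If $K$ contains the coordinates of $A$, then $K(T)$ is a Picard–Vessiot extension of $K$. Each differential automorphism over $K$ sends $T$ to $TC$, with $C\in U$. This identifies the Galois group with an algebraic subgroup $\mathcal G(K)$ of $U$. We use the following standard facts.

- **Galois theory** [11, chapter 1]. The dimension of $\mathcal G(K)$ is the transcendence degree of $K(T)$ over $K$. Algebraic subgroups correspond to intermediate differential fields, and normal subgroups to Picard–Vessiot subextensions. For $K\subset K_1$, the group $\mathcal G(K_1)$ is the subgroup that fixes $K(T)\cap K_1$. A Picard–Vessiot extension with group $(\mathbb C,+)$ is generated by one quadrature.
- **Unipotent groups.** The algebraic subgroups of $U$ are the exponentials of the Lie subalgebras of $\mathcal N_1$. If $\mathfrak h$ is a proper subalgebra of a nilpotent Lie algebra $\mathfrak g$, then $\mathfrak h+[\mathfrak g,\mathfrak g]\ne\mathfrak g$.
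- **Liouville's theorem** [10]. If $g\in K^{el}$ and $g'\in K$, then $g'$ has the form

$$
b_0'+\sum_{i\ge1}c_i\,b_i'/b_i,\qquad b_0\in K,\quad b_i\in K^*,\quad c_i\in\mathbb C.\tag{5}
$$

By regrouping the terms, we always take the $c_i$ linearly independent over $\mathbb Q$.

A logarithm is itself an integral, so we must show that free logarithms give no help. Call a ring *simple* if it has no proper nonzero ideal closed under differentiation.

**Lemma 2.** *Let $\mathcal S$ be simple.*

1. *A ring that contains $\mathcal S$ and is algebraic over its fraction field is simple.*
2. *If $t'\in\mathcal S$, then either $t\in\mathcal S$, or $t$ is transcendental over $\mathcal S$ and $\mathcal S[t]$ is simple.*
3. *If $t$ is transcendental over $\mathcal S$ and $t'/t\in\mathcal S$, then $\mathcal S[t,1/t]$ is simple.*

**Proof.** In part 1, every nonzero ideal has a nonzero intersection with $\mathcal S$.

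In part 2, suppose first that $t$ is algebraic. Its normalized trace has the same derivative as $t$, so $t$ lies in the fraction field of $\mathcal S$. The set $\{b\in\mathcal S:bt\in\mathcal S\}$ is then a nonzero differential ideal, and $t\in\mathcal S$.

Now let $t$ be transcendental, in part 2 or 3. Take a nonzero differential ideal, and let $d$ be the least degree of a nonzero polynomial in $t$ that belongs to it. Use the operator $P\mapsto P'$ in part 2, and $P\mapsto P'-d(t'/t)P$ in part 3. It preserves the polynomials of degree at most $d$ in the ideal, and it differentiates their coefficient of $t^d$. These coefficients therefore form a nonzero differential ideal of $\mathcal S$, so some such $P$ is monic. By minimality of $d$, the operator annihilates this $P$. Then $P$, or respectively $P/t^d$, is a nonzero constant, and the ideal contains a unit. ∎

**Lemma 3.** *Let $\mathcal S$ be simple, Noetherian and integrally closed, with fraction field $K$. If an expression (5) belongs to $\mathcal S$, then $b_0\in\mathcal S$ and the other $b_i$ are units of $\mathcal S$.*

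**Proof.** A prime $\mathfrak p$ of height one contains an element $\pi$ with $\pi'\notin\mathfrak p$. Such a $\pi$ is a uniformizer at $\mathfrak p$. A pole of $b_0$ would give $b_0'$ a pole of order at least two, which the other terms cannot cancel. Hence $b_0$ is regular at $\mathfrak p$. The remaining polar part is $\sum c_i\operatorname{ord}_{\mathfrak p}(b_i)\,\pi'/\pi$, so all these orders are zero. Finally, $\mathcal S$ is the intersection of its localizations at these primes. ∎

**Lemma 4.** *Let $L=L^{el}$ contain the coordinates of $A$, and let $M=L(t_1,\dots,t_m)$ with all $t_i'\in L$. Then $\mathcal G(M^{el})$ has codimension at most $m$ in $\mathcal G(L)$ and contains its commutator subgroup.*

**Proof.** The extension $M/L$ is Picard–Vessiot, with commutative group and transcendence degree at most $m$. So both assertions hold for $\mathcal G(M)$. It remains to show that $\mathcal G(M^{el})=\mathcal G(M)$.

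Otherwise, some homomorphism of $\mathcal G(M)$ onto $(\mathbb C,+)$ vanishes on $\mathcal G(M^{el})$. The fixed field of its kernel provides $g\in M(T)\cap M^{el}$ with $g\notin M$ and $g'\in M$. Liouville's theorem gives:

$$
(b_0-g)'+\sum c_i\,b_i'/b_i=0,\qquad b_0,b_i\in M.
$$

Let $\mathcal S$ be the ring generated over $L$ by the $t_i$ and the coordinates of $T$. If we adjoin these coordinates by increasing degree, each generator has its derivative in the ring already built. By Lemma 2, $\mathcal S$ is a simple polynomial ring over $L$, with fraction field $M(T)$. By Lemma 3, $b_i\in L^*$ for $i\ge1$.

A derivative has no residues, so these $b_i$ have no zeros or poles in the disc. Their logarithms are therefore in $\Omega$, and hence in $L$. Thus $g-b_0\in L$, which contradicts $g\notin M$. ∎

Now let $L_0=L_0^{el}$ contain $s$, $a$ and $\eta$. Given a formula with $m$ quadratures in $k$ rounds, we apply Lemma 4 to each round. We obtain a field $L\supset L_0$ that contains everything the formula computes, and such that:

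$$
\dim\mathcal G(L)\ge\dim\mathcal G(L_0)-m,\qquad \mathcal G(L)\supset\mathcal G(L_0)^{(k)},\tag{6}
$$

where the superscript denotes the $k$-th derived subgroup.

We also note a consequence of the Galois correspondence. If $\ell$ is a linear combination of the coordinates of degree one, then $\ell(TC)=\ell(T)+\ell(C)$. Hence:

$$
\ell\text{ vanishes on }\mathcal G(K)\quad\Longleftrightarrow\quad\ell(T)\in K.\tag{7}
$$

## Appendix C. Lower bounds for polynomial curvature

Let $\mu$ be a polynomial of degree greater than $R$, and let $L_0=\mathbb C(s)^{el}$.

**Lemma 5.** *We have $\mathcal G(L_0)=U$. Hence the $Q$ coordinates of $T$ of positive degree are algebraically independent over $L_0$.*

**Proof.** Suppose that $\mathcal G(L_0)\ne U$. By Lemma 1, its Lie algebra does not map onto $\mathcal N_1/\mathcal N_2$. By (7), $\ell(T)\in L_0$ for some nonzero combination $\ell$ of the coordinates of degree one.

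The functions $s$, $\eta$ and $a$ are algebraically independent. Indeed, $\bar\theta$ has degree at least two, and exponentials of polynomials with non-constant differences are linearly independent over $\mathbb C[s]$. By Lemma 2, the ring $\mathcal S=\mathbb C[s,\eta^{\pm1},a^{\pm1}]$ is simple. Its units are monomials in $a$ and $\eta$, whose logarithmic derivatives lie in $\mathbb C[s]$. Liouville's theorem and Lemma 3 then give $\ell(T)'-b_0'\in\mathbb C[s]$ for some $b_0\in\mathcal S$.

By (3), some monomial $a^{\pm1}\eta^m$ occurs in $\ell(T)'$ with a nonzero coefficient $\phi(s)$ of degree at most $R$. If $h(s)$ is the coefficient of the same monomial in $b_0$, then:

$$
\phi=h'+(\pm i\mu-m\kappa)h .
$$

The right side is either zero or of degree at least $\deg\mu>R$. This is a contradiction. ∎

The moments are only the coordinates with $j=0$, so we must check that they detect every element of $U$. For $C\in U$ we have:

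$$
(TC)_{pq0r}=\sum_{p_1\le p,\ q_1\le q,\ r_1\le r}G_{p_1q_10r_1}\;C_{p-p_1,\,q-q_1,\,p_1-q_1,\,r-r_1}.\tag{8}
$$

Here $G_{0000}=1$, and $G_{000r_1}=0$ for $r_1>0$. By Lemma 5, the remaining functions $G_{p_1q_10r_1}$, together with $1$, are linearly independent. So the left side of (8), as a function of $s$, determines their coefficients.

Every admissible coordinate $C_{p_2q_2jr}$ is one of these coefficients, for an admissible $(p,q,0,r)$. To see this, take $r_1=0$, with $(p_1,q_1)=(j,0)$ if $j\ge0$ and $(p_1,q_1)=(0,-j)$ otherwise. We conclude:

$$
\text{the functions }(TC)_{pq0r}\text{, on any interval, determine }C.\tag{9}
$$

**Proof of Theorem 2.** Part 1 follows from Lemma 5.

Consider a formula with $m$ quadratures and depth $k$, and the field $L$ in (6). If the formula computes $\mathcal M(n,R)$, then $\mathcal G(L)$ fixes every $G_{pq0r}$. By (9) it is trivial, and (6) gives $m\ge Q$.

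If the formula computes $\langle u^pw^q\rangle$ with $p+q\ge1$, we work with $n=p+q$ and $R=0$. By (8), an element of $U$ fixes this moment only if $(p+1)(q+1)-1$ distinct coordinates of positive degree vanish. By (6), $m$ is at least this number.

For the depth, (6) and Lemma 1 show that $\mathcal G(L)$ contains $\mathbf 1+\mathcal N_{2^k}$. If $2^k\le p+q$, it contains $\mathbf 1+E_{pq00}$, which sends $G_{pq00}$ to $G_{pq00}+1$. This is impossible when $G_{pq00}\in L$. Hence $2^k\ge p+q+1$. The depth bound in part 2 follows by taking $(p,q)=(n,0)$. ∎

**Proof of Theorem 3.** By (4), the $Q$ real coordinates of $T(s_0)$ form a suitable map $\Phi$.

For the lower bound, we perturb a trajectory $\bar\theta$ whose curvature is a polynomial of degree greater than $R$. Take real smooth functions $\psi_1,\dots,\psi_Q$ with compact support in $(0,s_0)$. Let $T_\lambda$ be the solution of (4) for the trajectory $\bar\theta+\sum\lambda_i\psi_i$. For $s\ge s_0$ we have $T_\lambda=TC_\lambda$, with a constant $C_\lambda\in U$. Differentiating the equation for $T^{-1}T_\lambda$ gives:

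$$
\frac{\partial C_\lambda}{\partial\lambda_i}\Big|_{\lambda=0}=\int_0^{s_0}\psi_i\,T^{-1}\dot A\,T\,ds,\tag{10}
$$

where $\dot A=\partial A/\partial\bar\theta$ has coordinates $i(p-q)A_{pqjr}$.

We claim that the $\psi_i$ can be chosen to make these $Q$ vectors linearly independent. Otherwise, a nonzero complex linear form $\ell$ on $\mathcal N_1$ satisfies $\ell(T^{-1}\dot AT)=0$ identically. This is a polynomial relation among the coordinates of $T$ with coefficients in $L_0$. By Lemma 5, it follows that $\ell(C^{-1}\dot A(s)C)=0$ for all $C\in U$ and all $s$.

The span of the elements $C^{-1}\dot A(s)C$ is invariant under conjugation, so it is a Lie ideal. It maps onto $\mathcal N_1/\mathcal N_2$, because the functions in (3) are linearly independent. By Lemma 1 it is all of $\mathcal N_1$. Thus $\ell=0$, and the claim follows.

With this choice, $\lambda\mapsto C_\lambda$ is injective on a small ball in $\mathbb R^Q$. All the perturbed trajectories agree on $[s_0,s_1]$. By (9), distinct points of the ball give distinct moments on this interval. So $\Phi$ defines a continuous injection of the ball into $\mathbb R^m$, and invariance of domain gives $m\ge Q$. ∎

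## Appendix D. Lower bound for non-constant Liouvillian curvature

Let $F$ be the field of a formula that computes $\mu$, $a$ and $\eta$, and put $f_\pm=a^{\pm1}\eta$. For $z=s$ or $z=\eta$, let $Z_\pm(z)$ be the vector space of the polynomials $\phi\in\mathbb C[z]$ such that $\phi f_\pm$ has the form (5) over $F$. We will show that one of these four spaces has finite dimension.

We use two more published results.

- The units of a finitely generated domain over $\mathbb C$ form a finitely generated group modulo $\mathbb C^*$ [18].
- If $g$ and $1/g$ both satisfy nonzero homogeneous linear differential equations over a differential field of characteristic zero, then $g'/g$ is algebraic over that field [19]. We only need the case where all the fields have constants $\mathbb C$.

We work in an algebraic closure of $F$. The derivation extends uniquely to it, and the constants remain $\mathbb C$.

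**Lemma 6.** *Let $\Bbbk\supset\mathbb C$ be an algebraically closed differential subfield. Let $t$ be transcendental over $\Bbbk$, with $t'\in\Bbbk$ or $t'/t\in\Bbbk$. Let $K$ be a finite extension of $\Bbbk(t)$, and let $h\in K$. Then the elements $g\in K$ with $g'+hg\in\Bbbk$ lie in a finite-dimensional vector space over $\Bbbk$.*

**Proof.** We bound the poles of $g$ on the curve with function field $K$. At a place, the completion of $K$ is $\Bbbk((\pi))$ with $\pi^e=\tau$, where $\tau=t-\alpha$ for some $\alpha\in\Bbbk$, or $\tau=1/t$. The derivation acts term by term, with $\pi'/\pi=\tau'/(e\tau)$.

An element $b$ of order $m\ne0$ can be written as $b=\beta\pi^m\exp\sum_{l\ge1}\lambda_l\pi^l$, with $\beta,\lambda_l\in\Bbbk$. Then:

$$
\frac{b'}b=\frac{\beta'}\beta+\sum_l\lambda_l'\pi^l+\Big(m+\sum_l l\lambda_l\pi^l\Big)\frac{\tau'}{e\tau}.
$$

There are three cases.

- Suppose that $t'/t\in\Bbbk$ and $\tau=t^{\pm1}$. The constant coefficient is $\beta'/\beta+m\tau'/(e\tau)$. It is nonzero, since $\beta^e\tau^m$ is not constant.
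- Suppose that $t'\in\Bbbk$ and $\tau=1/t$. The coefficient of $\pi^e$ is $\lambda_e'-mt'/e$. It is nonzero, since $t\notin\Bbbk$.
- At every other place, $\tau'$ takes the value $t'-\alpha'$ or $\alpha t'/t-\alpha'$, according to the type of $t$. This value is nonzero, since $t-\alpha$ or, respectively, $t/\alpha$ is not constant. So $b'/b$ has order $-e$.

In all cases $\operatorname{ord}(b'/b)\le e$.

If $g'+hg\in\Bbbk$ and $g$ has a pole of order $m$, then $\operatorname{ord}(g'/g+h)\ge m$. Two such elements cannot have distinct pole orders greater than $e$, because their ratio would violate the bound just proved. Hence the pole orders are bounded at every place. At a place of the third kind where $h$ is regular, no pole is possible, and this covers all but finitely many places. Therefore all the $g$ lie in one Riemann–Roch space. ∎

**Lemma 7.** *If $Z_+(z)$ and $Z_-(z)$ both have infinite dimension, then $\mu$ is algebraic over $\mathbb C(z)$.*

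**Proof.** We first remove the logarithms. The field $F$ is the fraction field of a finitely generated simple differential ring $\mathcal S$. To construct it, we apply Lemma 2 along the formula, inverting one element at each step to contain the required derivatives. After inverting one more element, $\mathcal S$ is integrally closed and contains $z$ and $f_\pm$.

For $\phi\in Z_\pm(z)$, Lemma 3 shows that the logarithmic terms in (5) come from units of $\mathcal S$. By [18], they lie in a fixed finite-dimensional space over $\mathbb C$. So $\phi f_\pm$ is a derivative in $F$ for all $\phi$ in a subspace of finite codimension.

Put $\nabla_\pm g=g'+(\pm i\mu-\kappa)g$, so that $(gf_\pm)'=(\nabla_\pm g)f_\pm$. We say that a field has *property (P)* if it contains $\mu$ and if, for each sign, it contains a solution of $\nabla_\pm g=\phi$ for every $\phi$ in some infinite-dimensional subspace of $\mathbb C[z]$. We have shown that $F$ has property (P).

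Start from $\mathbb C(z)$, adjoin $s$ and the entries of the formula one at a time, and take algebraic closures. We obtain a finite chain from $\overline{\mathbb C(z)}$ to $\overline F$. Its strict steps have the form $\Bbbk\subset\overline{\Bbbk(t)}$, with $t$ as in Lemma 6. It suffices to show that (P) passes from $\overline{\Bbbk(t)}$ to $\Bbbk$.

*The curvature descends.* Fix a sign. Take solutions of $\nabla g_l=\phi_l$, $l\ge1$, where the $\phi_l$ are linearly independent over $\mathbb C$. By taking normalized traces, we can assume $g_l\in\Bbbk(t,\mu)$. By Lemma 6, their span $V$ over $\Bbbk$ has finite dimension.

Choose a shortest nontrivial relation $\sum\beta_lg_l=0$ over $\Bbbk$, with one coefficient equal to $1$. Applying $\nabla$ gives:

$$
\sum\beta_l'g_l+\sum\beta_l\phi_l=0 .
$$

If $1\notin V$, both sums vanish. The first is a shorter relation, so all the $\beta_l$ are constants. The second then contradicts the independence of the $\phi_l$. Hence $1\in V$, and consequently $\nabla V\subset V$.

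The space $Va^{\pm1}$ is therefore closed under differentiation and contains $a^{\pm1}$. Using both signs, we see that $a$ and $1/a$ satisfy linear differential equations over $\Bbbk$. By [19], $\mu\in\Bbbk$.

*The solutions descend.* Let $\partial$ be the $\Bbbk$-linear derivation of $\overline{\Bbbk(t)}$ with $\partial t=1$ if $t'\in\Bbbk$, and $\partial t=t$ otherwise. Its kernel is $\Bbbk$. It commutes with $d/ds$, since their commutator vanishes on $\Bbbk$ and on $t$. As $\mu\in\Bbbk$, it also commutes with $\nabla$.

Thus $\nabla g\in\mathbb C[z]$ implies $\partial g\in\ker\nabla$, and this kernel has dimension at most one over $\mathbb C$. So the solutions that lie in $\Bbbk$ have codimension at most one among all the solutions. This proves (P) for $\Bbbk$. ∎

**Proof of Theorem 4.** A non-constant $\mu$ cannot be algebraic over both $\mathbb C(s)$ and $\mathbb C(\eta)$. Otherwise $s$ and $\eta$ would both be algebraic over $\mathbb C(\mu)$, whereas they are algebraically independent. By Lemma 7, one of the four spaces $Z_\pm(z)$ has finite dimension $d$. We treat the plus sign; for the other sign, exchange $u$ and $w$.

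Consider a formula with $m$ quadratures that computes $\mathcal M(n,n-1)$, on a disc where $F$ is defined. Let $L_0=F^{el}$, and let $L$ be as in (6). We find $N\ge n/2$ coordinates of degree one that vanish on $\mathcal G(L)$, as follows.

If $z=s$, we take the $n$ coordinates $(1,0,0,r)$ with $r<n$. They vanish on $\mathcal G(L)$ by (7).

If $z=\eta$, we use the functions $g_p=G_{p000}=\langle u^p\rangle/p!$. By induction from (2), $g_p=O(s^{\lceil p/2\rceil})$ as $s\to0$, and:

$$
g_{2k}\sim\frac{(K_re^{2i\theta_0}s/2)^k}{k!}\quad(K_r>0),\qquad
g_{2k}\sim\frac{(e^{i\theta_0}s)^{2k}}{(2k)!}\quad(K_r=0).
$$

The $g_{2k}$ are therefore linearly independent. So, for at least $n/2$ values of $p<n$, the function $g_p$ is not a linear combination of $g_0,\dots,g_{p-1}$. Every $C\in\mathcal G(L)$ fixes $g_{p+1}$, and identity (8), which holds for any curvature, gives:

$$
\sum_{k=0}^{p}g_k\,C_{p+1-k,\,0,\,k,\,0}=0 .
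$$

Hence $C_{10p0}=0$ for these values of $p$. We take the coordinates $(1,0,p,0)$.

In both cases, (3) shows that the chosen coordinates of $T$ have derivatives $\phi f_+$, where the $\phi$ are nonzero multiples of distinct powers of $z$. Suppose that a linear combination of these coordinates vanishes on $\mathcal G(L_0)$. By (7) and Liouville's theorem, the corresponding polynomial belongs to $Z_+(z)$. Such combinations thus form a space of dimension at most $d$.

The chosen coordinates therefore define a homomorphism $\mathcal G(L_0)\to\mathbb C^N$ whose image has dimension at least $N-d$. Its kernel contains $\mathcal G(L)$. By (6), $m\ge N-d\ge n/2-d$. ∎
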